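\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Res}{\mathcal{R}}

\begin{document}

\title[Limits of Adaptive Proximal Point Algorithms]{The Limits of Adaptive Proximal Point Algorithms: A $d^2$ Inner Product Threshold for Deterministic Span Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive symplectic proximal point algorithm (ASPPA) computes its coefficients from a few inner products per iteration. We ask how many inner products an adaptive rule needs in order to improve the accelerated worst-case rate for monotone inclusions in $\R^d$ when the iteration count $N$ exceeds $d$, where the classical lower bounds do not apply. We consider deterministic methods with unlimited memory that move in the span of their residuals and read $Q$ linear functionals of the Gram matrix of these residuals. Let $D$ be a known bound on the initial distance to a solution, and fix $K>1$. If $d\le N\le d^K$ and $Q\le10^{-4}d^2/K$, then every such method has worst-case residual at least $(1-o(1))D/N$ as $d\to\infty$. In the same range, the best non-adaptive method for strongly monotone operators is optimal up to $o(N)$ iterations. Conversely, there is a method with residual $O(D/N)\exp(-\frac18\min\{Q/d^2,N/d\})$. Hence, with a bounded number of inner products per iteration, the bound $D/N$ can first be halved after $\Theta(d^2)$ iterations.
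\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the finite-dimensional monotone inclusion problem
\begin{equation}\label{eq:main}
\text{find } x^*\in\R^d \text{ such that } 0\in A(x^*),
\end{equation}
where $A:\R^d\to2^{\R^d}$ is maximally monotone and has a zero. For $\mu\ge0$, we call $A$ $\mu$-strongly monotone if
\[
\inner{u-v,x-y}\ge\mu\norm{x-y}^2,\qquad\forall u\in A(x),\ v\in A(y),
\]
so that $\mu=0$ adds no condition. The operator is accessed through its resolvent $J_A=(I+A)^{-1}$. An evaluation at $\tilde x_k$ yields $x_k=J_A(\tilde x_k)$ and the residual $a_k=\tilde x_k-x_k\in A(x_k)$. We measure progress by $\norm{a_k}$, and $D$ denotes an upper bound on the distance from the initial point $x_0$ to a solution.

The proximal point algorithm (PPA) takes $\tilde x_{k+1}=x_k$. Its worst-case residual after $N$ steps is of order $D/\sqrt N$ \cite{gu20}. Halpern iteration improves this to $D/N$ \cite{kim21,lieder21}. More generally, the method OS-PPM of \cite{park22} guarantees
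\begin{equation}\label{eq:osppm}
\norm{a_N}\le\frac{D}{S_\mu(N)},\qquad S_\mu(t):=\frac{(1+2\mu)^t-1}{2\mu},\quad S_0(t):=t,
\end{equation}
for $\mu$-strongly monotone operators. The coefficients of these methods are fixed in advance, as are those of Fast-KM \cite{bot23} and of the symplectic PPA \cite{yuan}.

Several recent methods choose their coefficients during the run. Adaptive Halpern iterations were proposed in \cite{he24,suh23}. Zhang \cite{zhang26} proposed ASPPA, which updates its acceleration parameter by solving a quadratic equation whose three coefficients are sums of inner products. Its squared residual is $O(1/k^2)$, and it converges exponentially under strong monotonicity.

In high dimension, adaptivity cannot improve \eqref{eq:osppm}. This was proved in \cite{park22}. The extremal spectral measure for $\mu=0$ was identified in \cite{jia26}, and the lower bound was extended to higher-order methods in \cite{jang26}. All of these constructions need dimension at least $N$. For $N\gg d$ their conclusion is false, since cutting-plane methods reach residual $\varepsilon D$ with $O(d\log(1/\varepsilon))$ evaluations \cite{huang99}. Lower bounds beyond the dimension are known for nonsmooth convex minimization and feasibility problems when the number of bits of memory is restricted \cite{blanchard24,marsden22,menart26}. They concern a different oracle and a different resource.

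\subsection{Our Motivations and Contributions}

Proximal methods are often run far beyond the dimension. The first experiment in \cite{zhang26}, for example, takes $10^4$ iterations in dimension $10^3$. In this regime, the lower bounds above leave open whether a better rule for the parameter of ASPPA could beat \eqref{eq:osppm}. What separates ASPPA from a cutting-plane method is that it learns only three numbers per iteration. We therefore count the numbers that a method learns, and call each linear functional of the Gram matrix of the residuals one \emph{measurement}.

The following results are for deterministic span methods with $N$ evaluations and $Q$ measurements, as defined in Section \ref{sec:2}.
\begin{itemize}
\item If $d\le N\le\exp(d^{1/9})$ and $Q\le10^{-4}d^2\log d/\log N$, then for every $\mu\ge0$ the worst-case residual is at least $D/S_\mu((1+o(1))N)$ as $d\to\infty$ (Theorem \ref{thm:lower}). For ASPPA, and for any rule with boundedly many measurements per iteration, the hard problem has dimension $O(\sqrt N)$.
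\item If $D$ is known, there is a method with residual $O(D/N)\exp(-\frac18\min\{Q/d^2,N/d\})$ on all monotone problems (Theorem \ref{thm:upper}).
\item If $N$ is polynomial in $d$ and at least a large constant times $d$, then $\Theta(d^2)$ measurements are necessary and sufficient to halve the bound $D/N$ (Corollary \ref{cor:threshold}). In particular, the dimension $O(\sqrt N)$ above has the optimal order.
\end{itemize}

To prove the lower bound, we run the method on a linear problem of large dimension and compress the run into $\R^d$ without changing any measurement. A related phenomenon is Greenbaum's theorem that the Lanczos recurrence in finite precision behaves like the exact recurrence for a larger matrix \cite{greenbaum89}; here the arithmetic is exact. The Barvinok--Pataki bound \cite{barvinok95,pataki98} preserves $Q$ measurements in dimension $O(\sqrt Q)$, but it does not preserve monotonicity, which involves all pairs of iterates. Moreover, the usual hard operator for $\mu=0$ is skew, so its monotonicity inequalities have no slack. We create slack by tilting the spectrum into a sector and splitting it into a few frequency bands. We then compress the bands separately under one shared budget of measurements.

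\section{Adaptive Proximal Point Algorithms with Gram Measurements}\label{sec:2}

After a translation and a scaling, we may take $x_0=0$ and $D=1$. Let $\mathcal A_\mu(d)$ be the class of maximally monotone, $\mu$-strongly monotone operators on $\R^d$ that have a zero of norm at most $1$. The letter $C$ denotes absolute constants, which may differ between occurrences.

\begin{algorithm}[H]
\caption{General $(N,Q)$-method}\label{al:general}
\textbf{Initialize:} $x_0=0$.\\
\For{$k=1,\dots,N$}{
Choose $h_{k,1},\dots,h_{k,k-1}\in\R$ and set $\tilde x_k=\sum_{j<k}h_{k,j}a_j$.\\
$x_k=J_A(\tilde x_k)$, \quad $a_k=\tilde x_k-x_k$.\\
Make any number of measurements, at most $Q$ in the whole run. In each, choose $M\in\R^{k\times k}$ and receive $\sum_{i,j\le k}M_{ij}\inner{a_i,a_j}$.
}
\textbf{Output:} $x_N$.
\end{algorithm}

Every choice in Algorithm \ref{al:general} is an arbitrary deterministic function of $d,N,Q,\mu$ and the numbers received so far. We take these functions to be defined for all real inputs, extending them arbitrarily if necessary. Memory and scalar computation are free. The minimax residual is
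\[
\Res_\mu(d,N,Q):=\inf_{(N,Q)\text{-methods}}\ \sup_{A\in\mathcal A_\mu(d)}\norm{a_N}.
\]
By \eqref{eq:osppm}, $\Res_\mu(d,N,0)\le1/S_\mu(N)$.

The inner product of two known linear combinations of residuals is one measurement, and so is any weighted sum of such inner products. In ASPPA, the points $x_k$ and $z_k$ are known combinations of residuals, so each of the coefficients $g^1_{k+1},g^2_{k+1},g^3_{k+1}$ in \cite[Algorithm 1]{zhang26} is one measurement. Thus ASPPA is an $(N,3N)$-method for every choice of its parameters. The adaptive Halpern iterations are $(N,2N)$-methods. Anderson acceleration with a window of $m$ residuals is an $(N,mN)$-method.

\section{Lower Bounds for Algorithm \ref{al:general}}

\subsection{A Hard Linear Problem}

For $N\ge3$, put $\beta=1/\log^2N$ and
\[
\Omega_N:=\Big\{\frac{1-\lambda}{1+\lambda}:\ |\arg\lambda|\le\frac\pi2(1-\beta),\ N^{-3}\le|\lambda|\le N^3\Big\}.
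\]
This is a compact subset of the open unit disc. The next lemma shows that it is asymptotically as hard for polynomials as the whole disc. It is proved in Appendix \ref{sec:a}.

\begin{lemma}\label{lem:poly}
For every $\eta>0$ there exists $N_0(\eta)$ with the following property. If $N\ge N_0(\eta)$, $\mu\ge0$ and $\gamma=1+2\mu$, then every polynomial $q$ of degree at most $N$ with $q(\gamma)=0$ satisfies
\[
|q'(\gamma)|\le\frac{S_\mu((1+\eta)N)}{1+\gamma}\max_{\Omega_N}|q|.
\]
\end{lemma}

We pass from this inequality to an operator by the standard duality between polynomials and spectral measures \cite{nemirovski92,jia26}.

\begin{lemma}\label{lem:linear}
Let $\eta>0$, $N\ge N_0(\eta)$, $\mu\ge0$, $\tau\in(0,1)$ and $P=\lceil6\log N/\log(1/\tau)\rceil$. There exist a finite-dimensional Euclidean space $\widehat{\mathcal H}=\mathcal H_1\oplus\dots\oplus\mathcal H_P$, an invertible block diagonal operator $B$ on it, and a unit vector $\hat x_*$ such that:
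\begin{itemize}
\item[(i)] $\inner{Bv,v}\ge\beta\tau\norm{Bv}\norm v$ whenever $v$ lies in one block $\mathcal H_i$;
\item[(ii)] for $\widehat A(x)=(\mu I+B)(x-\hat x_*)$ and arbitrary coefficients $h_{k,j}$, Algorithm \ref{al:general} gives $\norm{a_k}\ge1/S_\mu((1+\eta)N)$ for all $k\le N$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\gamma=1+2\mu$, and let $\mathcal P$ be the set of real polynomials of degree at most $N-1$ with $p(\gamma)=1$. For $p\in\mathcal P$, put
\[
f_p(w)=\frac{|(\gamma-w)p(w)|^2}{(1+\gamma)^2}.
\]
Lemma \ref{lem:poly} with $q=(\gamma-w)p$ gives $\max_{\Omega_N}f_p\ge S_\mu((1+\eta)N)^{-2}$. The integral $\int f_p\,d\nu$ is convex in $p$ and linear in $\nu$, and the probability measures $\nu$ on $\Omega_N$ form a weakly compact convex set. By the minimax theorem, there is one such $\nu$ with
\begin{equation}\label{eq:measure}
\int f_p\,d\nu\ge S_\mu((1+\eta)N)^{-2},\qquad\forall p\in\mathcal P.
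\end{equation}
The functions $f_p$ span a finite-dimensional space. By Carath\'eodory's theorem, we may take $\nu$ to have finitely many atoms $w_l=(1-\lambda_l)/(1+\lambda_l)$, with masses $\nu_l$.

Let $\widehat{\mathcal H}$ have one complex coordinate for each atom, and regard it as a real space. Let $B$ and $W$ multiply coordinate $l$ by $(1+\mu)\lambda_l$ and $w_l$, respectively, and let $\hat x_*=(\sqrt{\nu_l})_l$.

Partition $[N^{-3},N^3]$ into $P$ intervals, each contained in an interval of the form $[\tau\rho,\rho]$. Group the coordinates into blocks according to the interval that contains $|\lambda_l|$. For $v$ in the block belonging to $[\tau\rho,\rho]$,
\[
\inner{Bv,v}\ge(1+\mu)\tau\rho\sin(\pi\beta/2)\norm v^2,\qquad\norm{Bv}\le(1+\mu)\rho\norm v.
\]
Since $\sin(\pi\beta/2)\ge\beta$, this proves (i).

A direct calculation gives $a_k=(1+\gamma)^{-1}(\gamma I-W)(\tilde x_k-\hat x_*)$. By induction, $\tilde x_k-\hat x_*=-p_k(W)\hat x_*$ for a real polynomial $p_k$ of degree at most $k-1$ with $p_k(\gamma)=1$. Hence $\norm{a_k}^2=\int f_{p_k}\,d\nu$, and (ii) follows from \eqref{eq:measure}.
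\end{proof}

\subsection{Compression with Exact Measurements}

We need a block version of rank reduction that keeps $Q$ constraints exactly, as in \cite{barvinok95,pataki98}, and many others approximately, as in the Johnson--Lindenstrauss lemma and \cite{so08}. The device of projecting a Gaussian vector onto a convex body comes from Rothvoss \cite{rothvoss17}. The link between the divergence of a projection and the dimension of a face is used in \cite{meyer00}. Repeated rank reduction by discrepancy methods also appears in \cite{jain26}.

\begin{lemma}\label{lem:rank}
Let $\mathcal H_1,\dots,\mathcal H_P$ be finite-dimensional Euclidean spaces, and let $\ell_1,\dots,\ell_Q$ be linear functionals on the block diagonal symmetric operators on their direct sum. Let $\mathcal V$ be a set of at most $n$ vectors, $n\ge2$, each lying in one block, and let $\varepsilon\in(0,1)$. Then there is a block diagonal $G\succeq0$ such that
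\[
\ell_j(G)=\ell_j(I)\quad(j\le Q),\qquad\big|\inner{Gv,v}-\norm v^2\big|\le\varepsilon\norm v^2\quad(v\in\mathcal V),
\]
and $\operatorname{rank}G\le6\sqrt{PQ}+CP\varepsilon^{-2}\log n$.
\end{lemma}

\begin{proof}
Step 1: Set up one reduction. Let $G\succeq0$ be block diagonal with blocks $G_i$ of rank $r_i$. Put $s=\sum_ir_i^2$ and suppose that $s>32Q$. Call block $i$ \emph{active} if $r_i^2\ge s/(2P)$. The active blocks contribute $s_{\rm act}\ge s/2$ to $s$. In Steps 1--3, the index $i$ ranges over the active blocks.

Write $G_i=F_i^\top F_i$ with $F_i:\mathcal H_i\to\R^{r_i}$ surjective, and put $b_i=\sqrt{r_i}/32$. Let $\mathcal E$ be the space of tuples $X=(X_i)$ of symmetric $r_i\times r_i$ matrices, with the Frobenius inner product. Define $G(X)$ by replacing each active block of $G$ with $F_i^\top(I+X_i/b_i)F_i$. The set
\[
\mathcal K=\{X\in\mathcal E:\ \norm{X_i}_{\rm op}\le b_i\ \ \forall i,\quad\ell_j(G(X))=\ell_j(G)\ \ \forall j\}
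\]
is compact, convex and symmetric, and $G(X)\succeq0$ for $X\in\mathcal K$. Let $\Pi$ be the metric projection onto $\mathcal K$, let $Z$ be a standard Gaussian vector in $\mathcal E$, and put $X=\Pi(Z)$.

Step 2: Show that most eigenvalues reach the boundary. Let $u_i$ be the number of eigenvalues of $X_i$ in $(-b_i,b_i)$, counted with multiplicity. Let $\mathcal T$ consist of the $H\in\mathcal E$ that are supported on the span of the corresponding eigenvectors in each block and satisfy $\ell_j(G(H))=\ell_j(G)$ for all $j$. This is a subspace with
\[
\dim\mathcal T\ge\tfrac12\sum_iu_i^2-Q.
\]
For $H\in\mathcal T$ and small $|t|$, we have $X+tH\in\mathcal K$. Hence $Z-X\perp\mathcal T$, and the variational characterization of the projection gives $\Pi(Z+tH)=X+tH$.

The map $\Pi$ is monotone and $1$-Lipschitz. At each point of differentiability, its derivative is therefore monotone and equals the identity on $\mathcal T$. So $\operatorname{div}\Pi(Z)\ge\dim\mathcal T$ almost surely. Gaussian integration by parts gives
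\[
\mathbb E\dim\mathcal T\le\mathbb E\inner{Z,\Pi(Z)}\le\sum_ib_i\sqrt{r_i}\,\mathbb E\norm{Z_i}_F\le\frac s{32}.
\]
Consequently $\mathbb E\sum_iu_i^2\le s/8$, and $\sum_iu_i^2\le s/4$ with probability at least $1/2$.

Step 3: Control the distortion and choose a sign. For a unit vector $\xi\in\R^{r_i}$, the function $Z\mapsto\inner{\Pi(Z)_i\xi,\xi}$ is odd and $1$-Lipschitz. By Gaussian concentration, its modulus exceeds $\kappa:=\sqrt{2\log(8n)}$ with probability at most $2e^{-\kappa^2/2}=1/(4n)$. Apply this to the normalized nonzero vectors $F_iv$ with $v\in\mathcal V\cap\mathcal H_i$. Since $\kappa/b_i\le\theta(s):=32\kappa(2P/s)^{1/4}$, we find an outcome $X$ for which $\sum_iu_i^2\le s/4$ and
\begin{equation}\label{eq:distortion}
\big|\inner{G(\pm X)v,v}-\inner{Gv,v}\big|\le\theta(s)\inner{Gv,v},\qquad\forall v\in\mathcal V.
\end{equation}
Let $r_i^\pm$ be the block ranks of $G(\pm X)$. They lie in $[u_i,r_i]$ and satisfy $r_i^++r_i^-=r_i+u_i$. Thus $(r_i^+)^2+(r_i^-)^2\le r_i^2+u_i^2$. For one of the two signs, the sum of the squared ranks of all blocks is therefore at most
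\[
s-\tfrac12s_{\rm act}+\tfrac18s\le\tfrac78s.
\]

Step 4: Iterate. Start from $G=I$ and repeat the reduction while
\[
s>s_*:=\max\{32Q,\ C_1P(\kappa/\varepsilon)^4\}.
\]
The values of $s$ decrease geometrically, so the numbers $\theta(s)$ sum to at most $C\kappa(P/s_*)^{1/4}$. This is at most $\varepsilon/2$ for a large absolute constant $C_1$. By \eqref{eq:distortion}, the final ratio $\inner{Gv,v}/\norm v^2$ lies in $[1-\varepsilon/2,e^{\varepsilon/2}]\subset[1-\varepsilon,1+\varepsilon]$ for each nonzero $v\in\mathcal V$. The values $\ell_j(G)$ never change. Finally, the Cauchy--Schwarz inequality gives $\operatorname{rank}G\le\sqrt{Ps_*}$, which implies the stated bound.
\end{proof}

\subsection{Best-Iterate Lower Bound}

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there exists $d_0(\eta)$ with the following property. Let $d\ge d_0(\eta)$, $\mu\ge0$, and
\[
d\le N\le\exp(d^{1/9}),\qquad Q\le10^{-4}\,d^2\,\frac{\log d}{\log N}.
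\]
Then for every $(N,Q)$-method there is an operator $A\in\mathcal A_\mu(d)$ on which
\[
\min_{k\le N}\norm{a_k}\ge\frac1{S_\mu((1+\eta)N)}.
\]
In particular, $1/S_\mu((1+\eta)N)\le\Res_\mu(d,N,Q)\le1/S_\mu(N)$.
\end{theorem}

\begin{proof}
Step 1: Run the method in high dimension. Apply Lemma \ref{lem:linear} with $\eta/2$ in place of $\eta$ and with $\tau=d^{-1/8}$. Then $P\le49\log N/\log d$. The choices of the method depend only on the numbers it receives, so we can run it on $\widehat A$. Denote the resulting iterates and residuals by $\hat x_k$ and $\hat a_k$. With $\hat a_*=0$, we have
\begin{equation}\label{eq:graph}
\hat a_k=(\mu I+B)(\hat x_k-\hat x_*),\qquad k\in\mathcal I:=\{1,\dots,N,*\}.
\end{equation}

Step 2: Compress the run. Each matrix $M$ used in this run defines a functional $G\mapsto\sum_{i,j}M_{ij}\inner{G\hat a_i,\hat a_j}$. Add to these the functional $G\mapsto\inner{G\hat x_*,\hat x_*}$. Let $\mathcal V$ consist of the block components of all $\hat a_k$, together with the vectors
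\begin{equation}\label{eq:test}
\frac v{\norm v}\pm\frac{Bv}{\norm{Bv}},
\end{equation}
where $v$ ranges over the nonzero block components of $\hat x_j-\hat x_k$ for $j,k\in\mathcal I$. Then $|\mathcal V|\le CPN^2$. Lemma \ref{lem:rank} with $\varepsilon=\beta\tau$ gives $G$ with
\[
\operatorname{rank}G\le6\sqrt{P(Q+1)}+Cd^{1/4}\log^6N\le0.42\,d+Cd^{11/12}\le d
\]
for large $d$. Write $G=\Phi^\top\Phi$ with a linear map $\Phi:\widehat{\mathcal H}\to\R^d$.

Step 3: Construct the operator. Let $v$ be as in \eqref{eq:test}. Polarization, applied to the two vectors in \eqref{eq:test}, and Lemma \ref{lem:linear}(i) give
\[
\inner{GBv,v}\ge\inner{Bv,v}-\varepsilon\norm{Bv}\norm v\ge0.
\]
Both $G$ and $B$ are block diagonal. Summing over the blocks, we get
\[
\inner{\Phi B(\hat x_j-\hat x_k),\Phi(\hat x_j-\hat x_k)}\ge0,\qquad\forall j,k\in\mathcal I.
\]
By \eqref{eq:graph}, this says that the pairs $(\Phi\hat x_k,\ \Phi\hat a_k-\mu\Phi\hat x_k)$, $k\in\mathcal I$, form a monotone set. Extend this set to a maximally monotone operator $B'$ on $\R^d$, and put $A=\mu I+B'$. Then $A$ is maximally monotone and $\mu$-strongly monotone, and $\Phi\hat a_k\in A(\Phi\hat x_k)$ for all $k\in\mathcal I$. In particular, $\Phi\hat x_*$ is a zero of $A$. It has norm $1$ by the added constraint, so $A\in\mathcal A_\mu(d)$.

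Step 4: Compare the two runs. We have $J_A(\Phi(\hat x_k+\hat a_k))=\Phi\hat x_k$, and $\Phi$ preserves every measurement made on $\widehat A$. By induction over the operations of the method, it receives the same numbers on $A$ as on $\widehat A$, makes the same choices, and produces $a_k=\Phi\hat a_k$. Therefore
\[
\norm{a_k}\ge\sqrt{1-\varepsilon}\,\norm{\hat a_k}\ge\frac{\sqrt{1-\varepsilon}}{S_\mu((1+\eta/2)N)}\ge\frac1{S_\mu((1+\eta)N)}.
\]
The last inequality holds for large $d$, uniformly in $\mu$, because $\varepsilon\le d^{-1/8}$ and $S_\mu(t)/t$ is nondecreasing.
\end{proof}

\begin{corollary}\label{cor:few}
Let $\eta>0$, $\mu\ge0$, $q\ge1$, and let $d$ be sufficiently large in terms of $\eta$. If $d\le N\le10^{-4}d^2/(2q)$, then
\[
\Res_\mu(d,N,qN)\ge\frac1{S_\mu((1+\eta)N)}.
\]
With $q=3$, this covers ASPPA and every deterministic rule that selects its parameters from three measurements per iteration.
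\end{corollary}

\begin{proof}
Here $N\le d^2$, so $\log d/\log N\ge1/2$ and Theorem \ref{thm:lower} applies.
\end{proof}

\begin{remark}
The operator in Theorem \ref{thm:lower} depends on the method and is in general nonlinear. The theorem is asymptotic in $d$, and we have not optimized the constant $10^{-4}$.
\end{remark}

\section{Sharpness of the Lower Bound}

We now show that a large multiple of $d^2$ measurements does improve the rate. The method combines Tikhonov regularization, cutting planes as in \cite{huang99}, and Halpern iteration. Each cut is computed from a long run of evaluations that needs no measurements. We cut a Gaussian measure instead of a ball, which avoids the loss of a factor $\log d$. We use three known results.

\begin{proposition}[Gr\"unbaum's inequality; Lemma 5.12 in \cite{lovasz07}]\label{prop:grunbaum}
For a log-concave probability density on $\R^d$, every closed half-space that contains the centroid has probability at least $1/e$.
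\end{proposition}

\begin{proposition}[\v Sid\'ak \cite{sidak67}]\label{prop:sidak}
If $\xi$ is a centered Gaussian vector, $u_1,\dots,u_n\in\R^d$ and $b>0$, then $\mathbb P(|\inner{u_j,\xi}|\le b\ \forall j)\ge\prod_j\mathbb P(|\inner{u_j,\xi}|\le b)$.
\end{proposition}

\begin{proposition}[Lieder \cite{lieder21}]\label{prop:halpern}
Let $T$ be nonexpansive with a fixed point $\bar z$, and let $z_k=\frac1{k+1}z_0+\frac k{k+1}T(z_{k-1})$. Then $\norm{z_k-T(z_k)}\le2\norm{z_0-\bar z}/(k+1)$.
\end{proposition}

\begin{algorithm}[H]
\caption{Gaussian cutting planes followed by Halpern iteration}\label{al:cut}
\textbf{Initialize:} $m=\lfloor\frac12\min\{Q/d^2,N/d\}\rfloor\ge3$, $n=md$, $t=\lfloor N/(2n)\rfloor$, $\delta=e^{-m/4}/N$, $\sigma=\sqrt{1-(1-\delta)^{2t}}$, $T=(1-\delta)(2J_A-I)$, $\pi=\mathcal N(0,I/d)$, $K_0=\R^d$.\\
\For{$j=1,\dots,n$}{
Let $y_j$ be the centroid of $\pi$ restricted to $K_{j-1}$, and $g_j=T^t(y_j)-y_j$.\\
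\If{$g_j=0$}{Set $z_0=y_j$ and go to the Halpern iteration below.}
$u_j=g_j/\norm{g_j}$, \quad $K_j=K_{j-1}\cap\{x:\inner{u_j,x-y_j}\ge0\}$.
}
Choose $z_0\in\operatorname{span}\{u_1,\dots,u_n\}$ in the set
\[
\mathcal C=\{x:\ \norm x\le1,\ \inner{u_j,x-y_j}\ge\sigma\norm{x-y_j}\ \ \forall j\le n\}.
\]
Spend all remaining evaluations on the Halpern iteration for $T$ from $z_0$.\\
\textbf{Output:} $x_N$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $d,N\ge1$ and $Q\ge0$,
\[
\Res_0(d,N,Q)\le\frac CN\exp\Big(-\frac18\min\Big\{\frac Q{d^2},\frac Nd\Big\}\Big).
\]
\end{theorem}

\begin{proof}
If $\min\{Q/d^2,N/d\}<6$, the claim follows from \eqref{eq:osppm}. Otherwise $m\ge3$, and we analyze Algorithm \ref{al:cut}.

Step 1: Verify the cuts. The map $R=2J_A-I$ is nonexpansive and fixes a zero $x^*$ of $A$ with $\norm{x^*}\le1$. So $T$ is a $(1-\delta)$-contraction, with fixed point $x_\delta$. Since $I-R$ is monotone and $(I-R)(x_\delta)=-\frac\delta{1-\delta}x_\delta$, we have $\inner{x_\delta,x_\delta-x^*}\le0$. Hence $\norm{x_\delta}\le1$.

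If $g_j=0$, then $y_j=x_\delta$. Otherwise, we square the inequality $\norm{y_j+g_j-x_\delta}\le(1-\delta)^t\norm{y_j-x_\delta}$ and obtain
\[
2\inner{g_j,x_\delta-y_j}\ge\norm{g_j}^2+\sigma^2\norm{x_\delta-y_j}^2\ge2\sigma\norm{g_j}\norm{x_\delta-y_j}.
\]
Thus $x_\delta\in\mathcal C$ if the loop is completed. Also, $\delta t\le1$ and $t\ge N/(4n)$ give
\begin{equation}\label{eq:sigma}
\sigma^2\ge\frac{\delta t}2\ge\frac{e^{-m/4}}{8md}.
\end{equation}

Step 2: Check that this is an $(N,Q)$-method. Let $V_j=\operatorname{span}\{u_1,\dots,u_j\}$. We maintain an orthonormal basis of $V_j$ whose elements are known combinations of residuals. Finding the coordinates of $g_j$ and updating the basis by Gram--Schmidt takes at most $d+1$ measurements. The total is at most $n(d+1)\le2md^2\le Q$.

By Proposition \ref{prop:grunbaum}, each $K_j$ has positive measure. The restriction of $\pi$ to $K_{j-1}$ is the product of a measure on $V_{j-1}$ and a centered Gaussian on $V_{j-1}^\perp$. So $y_j\in V_{j-1}$, and its coordinates are determined by the measurements. Orthogonal projection onto $V_n$ maps $\mathcal C$ into itself. Hence $z_0$ exists and can also be chosen from the measurements.

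An application of $T$ takes one evaluation and no measurement. The loop takes at most $nt\le N/2$ evaluations.

Step 3: Show that
\begin{equation}\label{eq:close}
\norm{z_0-x_\delta}\le Ce^{-m/4}.
\end{equation}
We may assume that the loop is completed and that $h:=\frac\sigma2\norm{z_0-x_\delta}>0$. The midpoint $\bar x=(z_0+x_\delta)/2$ has norm at most $1$, and
\[
\inner{u_j,\bar x-y_j}\ge\frac\sigma2\big(\norm{z_0-y_j}+\norm{x_\delta-y_j}\big)\ge h,\qquad\forall j\le n.
\]
Therefore $K_n\supset\bar x+E_h$, where $E_h=\{v:|\inner{u_j,v}|\le h\ \forall j\}$. Since $E_h$ is symmetric,
\[
\pi(\bar x+E_h)=e^{-d\norm{\bar x}^2/2}\int_{E_h}\cosh(d\inner{\bar x,v})\,d\pi(v)\ge e^{-d/2}\pi(E_h).
\]
Put $b=\sqrt{2\log(4m)/d}$. Proposition \ref{prop:sidak} gives $\pi(E_b)\ge(1-\frac1{2m})^{md}\ge2^{-d}$. The density of $\pi$ decreases along rays, so $\pi(E_h)\ge\min\{1,h/b\}^d\,\pi(E_b)$. On the other hand, Proposition \ref{prop:grunbaum} gives $\pi(K_n)\le(1-1/e)^{md}$. Combining these bounds and taking $d$-th roots, we obtain
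\[
\min\{1,h/b\}\le2\sqrt e\,(1-1/e)^m.
\]
The right side is less than $1$ for $m\ge3$, so it bounds $h/b$. By \eqref{eq:sigma},
\[
\norm{z_0-x_\delta}=\frac{2h}\sigma\le C\sqrt{m\log(4m)}\,\big((1-1/e)e^{1/8}\big)^m.
\]
This proves \eqref{eq:close}, because $(1-1/e)e^{1/8}<e^{-1/4}$.

Step 4: Bound the last residual. At least $N/2$ evaluations remain for the Halpern iteration. By Proposition \ref{prop:halpern} and \eqref{eq:close}, its last query point satisfies $\norm{\tilde x_N-T(\tilde x_N)}\le Ce^{-m/4}/N$. The Halpern iterates stay within distance $\norm{z_0-x_\delta}\le2$ of $x_\delta$, so $\norm{\tilde x_N}\le3$. The identity
\[
\tilde x_N-T(\tilde x_N)=2(1-\delta)a_N+\delta\tilde x_N
\]
now gives $\norm{a_N}\le Ce^{-m/4}/N$. The theorem follows from the definition of $m$.
\end{proof}

\begin{corollary}\label{cor:threshold}
There is an absolute constant $C_0$ such that the following statements hold for all sufficiently large $d$.
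\begin{itemize}
\item[(i)] Fix $K>1$. If $C_0d\le N\le d^K$, then the least $Q$ with $\Res_0(d,N,Q)\le1/(2N)$ lies between $10^{-4}d^2/K$ and $C_0d^2$.
\item[(ii)] Fix an integer $q\ge1$. The least $N$ with $\Res_0(d,N,qN)\le1/(2N)$ lies between $10^{-4}d^2/(2q)$ and $C_0d^2/q$.
\end{itemize}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}. The lower bounds follow from Theorem \ref{thm:lower} and Corollary \ref{cor:few} with $\eta=1/2$. For the range $N<d$ in (ii), we use the lower bound $1/N$ for span methods from \cite{park22}.
\end{proof}

\begin{remark}
Algorithm \ref{al:cut} uses the bound $D$ and computes exact centroids. It establishes the threshold and is not proposed as a practical method.
\end{remark}

\section{Conclusions}

For deterministic span methods and polynomially many iterations, we have located the point at which adaptivity begins to improve the accelerated worst-case rate in $\R^d$. A small multiple of $d^2$ measurements saves only $o(N)$ iterations, for monotone and strongly monotone operators alike. For monotone operators and $N\ge C_0d$, a large multiple of $d^2$ measurements halves the residual bound. Thus no rule that uses boundedly many measurements per iteration, as ASPPA does, can improve the order of its $O(1/k^2)$ bound on the squared residual during the first $\Omega(d^2)$ iterations, and this range has the optimal order.

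Our lower bound does not cover randomized methods or methods that use the coordinates of $\R^d$. We also do not know whether the exponent in Theorem \ref{thm:upper} is optimal when $Q\gg d^2$, or where the threshold lies when $\mu N\to\infty$.

\appendix
\section{Proof of Lemma \ref{lem:poly}}\label{sec:a}

We use the following classical bound.

\begin{proposition}[Bernstein--Walsh; Theorem 5.5.7 in \cite{ransford95}]\label{prop:bw}
Let $\Lambda\subset\mathbb C$ be a closed Jordan domain. Let $g$ be the Green function of its complement with pole at infinity, extended by zero to $\Lambda$. Then $|q(w)|\le e^{Ng(w)}\max_\Lambda|q|$ for all $w$ and all polynomials $q$ of degree at most $N$.
\end{proposition}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Normalize $\max_{\Omega_N}|q|=1$, and let $N$ be large.

Step 1: Prove that
\begin{equation}\label{eq:growth}
\log|q(w)|\le N\log^+|w|+\frac{CN}{\log N}\min\{1,|w-1|\}+\frac CN,\qquad\forall w\in\mathbb C.
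\end{equation}
Put $\alpha=\frac\pi2(1-\beta)$. The closure of the image of the sector $|\arg\lambda|\le\alpha$ under $w=(1-\lambda)/(1+\lambda)$ is the lens
\[
\Lambda=\{w:\ 2|\operatorname{Im}w|\le(1-|w|^2)\tan\alpha\}.
\]
It is star-shaped about $0$ and contains the disc $|w|\le\tan(\alpha/2)=1-O(\beta)$. If $|w|\le1-N^{-2}$, then $N^{-3}\le|\lambda|\le N^3$. Hence $(1-N^{-2})\Lambda\subset\Omega_N$.

The map $t=(w-1)/(w+1)$ sends the exterior of $\Lambda$ onto the sector $|\arg t|<\frac\pi2(1+\beta)$, and it sends $\infty$ to $1$. Therefore, outside $\Lambda$,
\[
g(w)=\log\Big|\frac{1+\phi}{1-\phi}\Big|,\qquad\phi=t^{1/(1+\beta)}.
\]
We estimate $g$ in three ranges.
\begin{itemize}
\item If $|t|\ge1/2$, then $|w-1|\ge2/3$. Comparison with the inscribed disc gives $g(w)\le\log^+|w|+C\beta$.
\item If $N^{-2}\le|t|<1/2$, then $\phi=t(1+O(1/\log N))$. Since $(1+t)/(1-t)=w$, we get $g(w)=\log|w|+O(|t|/\log N)$. In this range $|t|\le\min\{1,|w-1|\}$.
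\item If $|t|<N^{-2}$, then $|\phi|\le N^{-2+2\beta}\le CN^{-2}$, and so $g(w)\le CN^{-2}$.
\end{itemize}
In all cases,
\[
g(w)\le\log^+|w|+\frac C{\log N}\min\{1,|w-1|\}+CN^{-2}.
\]
Replacing $w$ by $w/(1-N^{-2})$ changes the right side by $O(N^{-2})$. Proposition \ref{prop:bw}, applied to $q((1-N^{-2})\,\cdot\,)$, now proves \eqref{eq:growth}.

Step 2: Argue by contradiction. Suppose that the lemma fails for a fixed $\eta$ along a sequence $N\to\infty$, with $\gamma$ and $q$ depending on $N$. Put $u=N\log\gamma$. Then
\begin{equation}\label{eq:contra}
|q'(\gamma)|>\frac{e^{(1+\eta)u}-1}{\gamma^2-1},
\end{equation}
where the right side is read as $(1+\eta)N/2$ if $\gamma=1$. Passing to a subsequence, we may assume that $u\to s\in[0,\infty]$.

Case 1: $s=\infty$. On the circle $|w-\gamma|=1/N$, we have $|w|\le\gamma e^{1/N}$ and $\min\{1,|w-1|\}\le2\log\gamma+1/N$. By \eqref{eq:growth} and Cauchy's estimate, $|q'(\gamma)|\le Ne^{(1+o(1))u}$. Moreover, $N(\gamma^2-1)\le2u\gamma^2=2ue^{2u/N}=e^{o(u)}$. Thus $(\gamma^2-1)|q'(\gamma)|\le e^{(1+o(1))u}$, which contradicts \eqref{eq:contra}.

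Case 2: $s<\infty$. By \eqref{eq:growth} and Montel's theorem, a subsequence of the functions $\zeta\mapsto q(e^{\zeta/N})$ converges locally uniformly to an entire function $F$ with
\[
|F(\zeta)|\le e^{\max\{\operatorname{Re}\zeta,\,0\}},\qquad F(s)=0,\qquad|F'(s)|\ge\frac{e^{(1+\eta)s}-1}{2s}.
\]
The last inequality comes from \eqref{eq:contra}. Here and below, quotients at $s=0$ denote their limits.

On the boundaries of the squares $\max\{|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\}\le2\pi l$, $l\in\mathbb N$, we have $|F(\zeta)/(1+e^\zeta)|\le2$. So the integrals of $F(\zeta)/\big((\zeta-s)^2(1+e^\zeta)\big)$ over these boundaries tend to zero as $l\to\infty$. With $\zeta_j=(2j+1)\pi i$, the residue theorem gives
\[
\frac{F'(s)}{1+e^s}=\sum_{j\in\mathbb Z}\frac{F(\zeta_j)}{(\zeta_j-s)^2}.
\]
Since $|F(\zeta_j)|\le1$, it follows that
\[
|F'(s)|\le(1+e^s)\sum_{j\in\mathbb Z}\frac1{s^2+(2j+1)^2\pi^2}=(1+e^s)\frac{\tanh(s/2)}{2s}=\frac{e^s-1}{2s}.
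\]
This contradicts the lower bound on $|F'(s)|$.
\end{proof}

\end{document}
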